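# Sharp Query-Size Thresholds for Generative Social Choice over Unstructured Statement Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In generative social choice, a democratic process obtains its statements from queries that can take only $t$ of the $n$ agents into account. Fish et al. [2023] showed that, if nothing is assumed about the space of statements, a slate of $k$ statements satisfying *balanced justified representation* can be found efficiently when $t=n$, but requires a number of queries exponential in $n/k$ when $t=n/8$. We close this gap. For every $t$, every $k\ge2$ dividing $n$, and every number of utility values, we determine the worst-case number of generative queries up to a factor polynomial in $n$. The upper bound is deterministic, and the lower bound holds for randomized processes.

The answer has a sharp threshold. For approval utilities, $n^2$ queries suffice when $t>n/4$, whereas $e^{\Omega(\varepsilon^2n/k)}/\mathrm{poly}(n)$ are needed when $t\le(1/4-\varepsilon)n$. A third utility value moves the threshold to $(1-2/\sqrt k+O(1/k))\,n$, and arbitrary utilities move it to $(1-\sqrt{2/k}+O(1/k))\,n$. We also determine the thresholds for approximate representation.

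## 1 Introduction

Summarizing the opinions of a large group is a problem of representation: if a fifth of the participants share a view, a summary in five statements should make room for it. The theory of committee elections makes this demand precise, but it presumes a list of candidates. *Generative social choice* [Fish et al., 2023] replaces the list with an oracle, implemented by a large language model, that reads the opinions of some agents and writes the statement that serves them best.

Such an oracle can read only so many opinions at a time. A process may compensate by calling it repeatedly on different groups of agents. We ask how far the number of calls can make up for their size.

### 1.1 The Gap Between Small and Large Queries

Fish et al. [2023] study this question for the axiom of *balanced justified representation (BJR)*. For unstructured statement spaces, they prove four results about the query size $t$:

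- If $t=n$, a greedy process guarantees BJR with $k$ generative queries.
- If $t=n/8$, at least $\frac2k e^{n/(12k)}$ queries are needed, even for approval utilities.
- If $t=\lceil n/k\rceil$, exponentially many queries suffice.
- If $t=\frac nk(1-\frac1k)$, no number of queries suffices.

These results do not say whether an efficient process can leave even one percent of the agents out of each query. They also do not say whether cardinal utilities are harder than approvals, or what the right number of queries is for small $t$.

### 1.2 Our Results

We answer these questions in the same model, assuming that $k\ge2$ divides $n$. Our main result (Theorem 3) is an explicit quantity $\Phi$, built from hypergeometric tail probabilities, such that the optimal number of generative queries lies between $\Phi/(10n^3)$ and $2n^2\Phi$. This holds for every query size and every number of utility values. It also holds for *$\rho$-approximate* BJR, which protects only coalitions of size at least $\rho n/k$.

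From this characterization we derive a threshold $c$ (Theorem 7). If $t>cn$, a deterministic polynomial-time process succeeds with $n^2$ generative queries. If $t\le(c-\varepsilon)n$, every randomized process needs $e^{2\varepsilon^2n/k}/(10n^3)$ of them. For exact BJR, the threshold is as follows.

| Utilities | Threshold $c$ |
|---|---|
| approval | exactly $1/4$, for every $k\ge2$ |
| three values | $1-2/\sqrt k+O(1/k)$ |
| $L+1$ values, $L\ge2$ | $1-\sqrt{\frac{2L}{(L-1)k}}+O(1/k)$ |
| arbitrary | $1-\sqrt{2/k}+O(1/k)$ |

Thus the constant $1/8$ in the impossibility of Fish et al. can be raised to anything below $1/4$ for approval utilities, and no further. With three or more utility values and large $k$, their greedy process already has nearly the smallest query size that an efficient process can have.

For $\rho$-approximate BJR, the threshold is $1/(4\rho)$ under approval utilities, provided that $\rho\le k/2$. On richer scales it is $(1-O(\sqrt{\rho/k}))/\rho$.

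### 1.3 Related Work

The closest work is that of Fish et al. [2023]. Our lower bound uses their idea of *overshadowing*, in which many statements with little support conceal a few with much support. It also uses their comparison with a run on an instance that lacks the concealed statements. We add a hierarchy of utility levels that forces a process to waste seats, and a way of tuning the concealed statements that makes the bound tight. Fish et al. also show that much smaller queries suffice under bounded VC dimension, a setting we do not consider.

Boehmer et al. [2025] study generative queries whose answers reach only a $\gamma$ fraction of the best possible support. They show that BJR can then be approximated within a factor of about $1/\gamma$, and not much better. Cutting the population into windows of size $t$ gives accuracy about $t/n$, which suggests a factor of $n/t$ in our setting. For large $k$, our results confirm this factor for cardinal utilities and improve it fourfold for approvals.

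Our process descends through the utility levels, as that of Boehmer et al. does. It builds on the greedy rules of Skowron et al. [2015] and Aziz et al. [2017], and its replacement step is a simple form of the local search used for proportional committees by Aziz et al. [2018].

Other work limits information in different ways. Halpern et al. [2023] and Brill and Peters [2023] ask voters about a few candidates each. Kehne [2026] bounds the number of sampled ballots needed for justified representation, and Connor [2026] the number of rejected proposals. In all of these, the candidates are known in advance. Chooi et al. [2026] prove query bounds for selecting a single statement from the proportional veto core. To our knowledge, the bounds listed in Section 1.1 were the best known for our problem.

## 2 Model

We follow Fish et al. [2023]. There is a set $N$ of $n$ *agents* and a universe $\mathcal U$ of *statements*, and each agent $i$ has a utility function $u_i:\mathcal U\to\mathbb R$. A *slate* is a multiset of $k$ statements. Throughout, $k\ge2$ divides $n$, and $b:=n/k$.

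An instance has *depth* $L$ if its utilities take at most $L+1$ distinct values in total. Approval utilities have depth $1$, and every instance has depth $\infty$.

### 2.1 Queries

A *democratic process* is given $N$ and $k$. It learns about the instance through two kinds of queries.

- **Discriminative queries.** $\mathrm{Disc}(i,\alpha)$ returns $u_i(\alpha)$.
- **Generative queries.** For $S\subseteq N$ and $1\le r\le|S|\le t$, the query $\mathrm{Gen}(S,r)$ returns a statement that maximizes the $r$th largest utility among the agents in $S$.

As in the impossibility proofs of Fish et al., a process can evaluate or select only statements that a generative query has returned. It must work however the queries break ties.

### 2.2 Representation Axiom

Fix an integer $m$ with $b\le m\le n$, and let $\rho:=m/b$.

**Definition 1.** A slate satisfies *$m$-BJR* if there is a matching $\omega$ that assigns $b$ agents to each of its $k$ statements and has the following property. There are no coalition $C$ of $m$ agents, statement $\beta\in\mathcal U$, and threshold $\vartheta\in\mathbb R$ such that $u_i(\beta)\ge\vartheta>u_i(\omega(i))$ for all $i\in C$.

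For $m=b$, this is BJR. Larger $m$ gives the approximation studied by Boehmer et al. [2025]. If the matching need not be balanced, we obtain the weaker axiom *$m$-JR*. For $m=b$ and approval utilities, $m$-JR is justified representation [Aziz et al., 2017].

Let $Q^*=Q^*(n,k,m,t,L)$ be the least $Q$ for which some randomized process makes at most $Q$ generative queries and satisfies $m$-BJR with probability at least $1/2$ on every instance of depth $L$. Discriminative queries and computation are free. If there is no such $Q$, then $Q^*=\infty$.

## 3 The Number of Generative Queries

In this section, we determine $Q^*$ up to a polynomial factor. All proofs appear in Appendix A.

### 3.1 Ladders

Suppose that $x$ agents are still unrepresented and that $m$ of them agree on a statement. A random query is useful if it happens to contain many of these $m$ agents.

For integers $m\le x\le n$ and $0\le s<b$, let $H(x,s)$ be the probability that a uniformly random $\min(t,x)$-element subset of an $x$-element set contains more than $s$ of $m$ marked elements. Since no statement can be assigned more than $b$ agents, we set $H(x,b):=0$.

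The function $H$ is nonincreasing in $s$, and it is also nonincreasing in $x$. Indeed, let $s<b$. For $x\le t$, we have $H(x,s)=1$. For $x\ge t$, take a sample from $x+1$ elements. If it contains the additional unmarked element, exchange that element for a random unsampled one. The result is a uniform sample from $x$ elements with at least as many marked members.

**Definition 2.** A *ladder* is a sequence of integers $0\le s_1\le\dots\le s_{k+1}\le b$ that takes at most $L$ distinct values and satisfies $s_1+\dots+s_k\le n-m$. Writing $x_j:=n-\sum_{i<j}s_i$, we define
$$
\eta:=\min_{\text{ladders}}\ \max_{1\le j\le k+1}H(x_j,s_j),\qquad \Phi:=1/\eta\in[1,\infty].
$$

A ladder describes a way to fail. The $j$th statement is chosen while $x_j$ agents are unrepresented, and it serves only $s_j$ of them. At the end, enough agents remain to form a coalition. To escape, a process must do better than $s_j$ at some step, which a random query does with probability $H(x_j,s_j)$. Our main theorem shows that no strategy improves on this estimate by more than a polynomial factor.

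**Theorem 3.** *For all $k\ge2$ dividing $n$, all $b\le m\le n$, all $1\le t\le n$, and all $L\in\{1,2,\dots,\infty\}$,*
$$
\frac{\Phi}{10n^3}\ \le\ Q^*\ \le\ 2n^2\,\Phi .
$$
*The upper bound is attained by a deterministic process. If $m=b$ or $L=1$, the lower bound holds even for $m$-JR.*

A first consequence is that the unconditional impossibility of Fish et al., at $t=\frac nk(1-\frac1k)$, is exactly tight.

**Corollary 4.** *For every depth, $Q^*$ is finite if and only if $t>(n-m)/k$.*

### 3.2 A Process That Replaces Statements

Our process is parameterized by a *sampling plan*. This consists of a nonincreasing function $g:\{m,\dots,n\}\to\{1,\dots,b\}$ and, for every $R\subseteq N$ with $|R|\ge m$, a family $\mathcal F(R)$ of $\min(t,|R|)$-element subsets of $R$. We require that every $m$-element subset of $R$ have at least $g(|R|)$ members in some set of $\mathcal F(R)$.

Given a plan, the subroutine $\mathrm{Search}(R)$ sets $r:=g(|R|)$ and calls $\mathrm{Gen}(S,r)$ for each $S\in\mathcal F(R)$. For each answer $\alpha$, it uses discriminative queries to find the set $T$ of the $r$ agents in $S$ who like $\alpha$ most, and their minimum utility $v$. It returns the triple $(\alpha,T,v)$ with the largest $v$. Then

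$$
\text{no statement gives utility greater than $v$ to $m$ agents of $R$.}\tag{1}
$$

Otherwise, $r$ of these agents would lie in one set $S\in\mathcal F(R)$, and that query would have produced a larger $v$.

The process maintains up to $k$ *seats*, each consisting of a statement and a group of agents. As the set $R$ of unseated agents shrinks, the queries cover a larger share of it and find larger groups. It can therefore pay to replace an early seat. We allow this only until the process moves to a lower utility level, because releasing agents after that point could revive a violation at a higher level.

> **Process 1: Democratic Process with Replacement**
>
> Set $R\leftarrow N$ and $\theta\leftarrow\infty$, and start with no seats.
>
> **While** $|R|\ge m$:
> 1. $(\alpha,T,v)\leftarrow\mathrm{Search}(R)$.
> 2. If $v<\theta$, set $\theta\leftarrow v$ and lock all existing seats.
> 3. If some unlocked seat $(\alpha',T')$ has $|T'|<|T|$, replace it by $(\alpha,T)$ and set $R\leftarrow(R\setminus T)\cup T'$.
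> 4. Otherwise, if there are fewer than $k$ seats, add the unlocked seat $(\alpha,T)$ and set $R\leftarrow R\setminus T$.
> 5. Otherwise, leave the loop.
>
> **Return** the statements of the seats, repeating one of them if there are fewer than $k$.

**Lemma 5.** *Process 1 calls $\mathrm{Search}$ at most $n$ times. If its output violates $m$-BJR on an instance of depth $L$, then there is a ladder with $s_j\ge g(x_j)$ for all $j$.*

The upper bound in Theorem 3 follows by choosing the families $\mathcal F(R)$ at random.

### 3.3 A Matching Impossibility

For the lower bound, we turn a ladder into an instance. Each value $s$ in the ladder receives its own utility level, with smaller values at higher levels. At that level, every group of $s$ agents has a *decoy* statement. We then add *hidden* statements with random supporters. These remain overshadowed unless a query contains more than $s$ supporters of one of them.

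The difficulty is to choose how popular the hidden statements should be. A randomized process can leave an unpredictable set of $x$ agents unrepresented, and some hidden statement must have $m$ supporters in that set. Popular statements achieve this easily, but they are easy to find. Unpopular ones are hard to find individually, but we need exponentially many of them. The next lemma, a change-of-measure argument, gives a popularity at which this trade-off loses only a polynomial factor against the upper bound.

**Lemma 6.** *Let $m\le x\le n$ and $0\le s<b$, and suppose that $H(x,s)<1/(m+1)$. Then there is a $q\in(0,1]$ such that*
$$
\mathbb P[\mathrm{Bin}(t,q)>s]\ \le\ n^2\,H(x,s)\;\mathbb P[\mathrm{Bin}(x,q)\ge m].
$$

For arbitrary real utilities, the impossibility does not depend on unfavorable tie-breaking. It holds on instances in which every query has a unique answer, as we show after the proof of Theorem 3.

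## 4 Sharp Thresholds

We now locate the query size at which $\Phi$ changes from polynomial to exponential. A *fractional ladder* is a sequence of reals $0\le\sigma_1\le\dots\le\sigma_{k+1}\le1$ that takes at most $L$ distinct values and satisfies $\sigma_1+\dots+\sigma_k\le k-\rho$. Writing $\xi_j:=k-\sum_{i<j}\sigma_i$, we define
$$
c=c(k,L,\rho):=\frac1{\rho k}\ \sup_{\text{fractional ladders}}\ \min_{j:\,\sigma_j<1}\sigma_j\,\xi_j .
$$
The minimum is over a nonempty set, since $\sigma_1<1$.

For the positive result, we use the *cyclic plan*. Arrange the $x$ agents of $R$ on a circle, and let $\mathcal F(R)$ consist of the $x$ intervals of length $\min(t,x)$. Each agent lies in $\min(t,x)$ of these intervals, so by averaging we may take
$$
g(x)=\min\big\{b,\ \lceil m\min(t,x)/x\rceil\big\}.
$$
This plan does not depend on $L$.

**Theorem 7.** *Let $k\ge2$ divide $n$, and let $c=c(k,L,\rho)$.*

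1. *If $t>cn$, then Process 1 with the cyclic plan satisfies $m$-BJR on all instances of depth $L$. It runs in polynomial time and makes at most $n^2$ generative queries.*
2. *If $t<cn$, then $Q^*\ge\exp\!\big(2m\,(c-t/n)^2\big)/(10n^3)$.*

For $t\le(c-\varepsilon)n$ with fixed $\varepsilon>0$, the second bound is superpolynomial whenever $k=o(n/\log n)$.

### 4.1 Approval Utilities

For $L=1$, ladders are constant, and so
$$
\Phi=\max_{0\le s\le(n-m)/k}\ \frac1{H(n-ks,\,s)} .
$$
The threshold has a simple explanation. Let $m=b$, and suppose that a $\sigma$ fraction of the agents is seated. The smallest seat holds at most $\sigma b$ agents, while the queries find about $bt/((1-\sigma)n)$ members of a neglected coalition. A replacement makes progress if $t/n>\sigma(1-\sigma)$, and this is hardest at $\sigma=1/2$.

**Corollary 8.** *If $\rho\le k/2$, then $c(k,1,\rho)=1/(4\rho)$. Moreover, for $L=1$, $m=b$, and $t\le n/4$,*
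$$
\Phi\ge\exp\!\big(8\,\tfrac nk\,(\tfrac14-\tfrac tn)^2\big).
$$

At $t=n/8$, this raises the exponent of Fish et al. from $n/(12k)$ to $n/(8k)$, up to the polynomial factor in Theorem 3. The corollary also shows what small queries can still achieve. Fix $k$ and a ratio $t/n\in(\frac1{2k},\frac14]$. As $n$ grows, every approximation factor above $n/(4t)$ is attainable with polynomially many queries, and no fixed factor below it is.

### 4.2 Cardinal Utilities

A third utility value changes the picture. Decoys at the top level force the process to fill some seats only partly. Statements at the lower level then require that fewer than $m$ agents go unserved. For exact BJR, wasting the capacity of one seat in total is enough to fail.

**Theorem 9.** *Let $L\ge2$ and $\kappa:=\sqrt{\frac{2\rho L}{(L-1)k}}$, where $L/(L-1):=1$ for $L=\infty$. If $\kappa<1$, then*
$$
1-\kappa\ \le\ \rho\cdot c(k,L,\rho)\ \le\ \frac1{1+\kappa-1/k}.
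$$
*In particular, $\rho\, c=1-\kappa+O(\rho/k)$.*

For $L\ge k+1$, the threshold can be computed by a recursion. Given $T>0$, set
$$
\xi_1=k,\qquad \xi_{j+1}=\xi_j-\min(1,T/\xi_j).
$$
If $\xi_{k+1}\ge\rho$, then $\sigma_j=\min(1,T/\xi_j)$ is a fractional ladder, and $c\ge T/(\rho k)$. If $\xi_{k+1}<\rho$, then $c\le T/(\rho k)$. The reason is that the update map is increasing, so no sequence with $\sigma_j\ge\min(1,T/\xi_j)$ for all $j$ can end higher than the recursion does.

For example, the pilot of Fish et al. uses $k=5$ and a seven-point scale. Here $T=2.9$ gives $\xi_6\approx1.02$, and $T=2.95$ gives $\xi_6\approx0.95$. The threshold for BJR with these parameters therefore lies between $58\%$ and $59\%$ of the population, compared with $25\%$ for approvals.

## 5 Discussion

Without structure in the statement space, repeated queries are a poor substitute for large ones. For a fixed slate size, an efficient process needs queries that contain a constant fraction of the population, and our results identify this fraction. They also show that the rating scale matters. With unconstrained queries, the same $k$ calls handle approvals and arbitrary utilities. With size constraints and large $k$, one additional utility value nearly quadruples the required query size.

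Two questions remain. First, Theorem 3 leaves a polynomial gap, so it does not give the exact number of queries above the threshold. Second, we assumed that $k$ divides $n$. Lemma 5 remains valid for other $n$ with $b=\lfloor n/k\rfloor$ and $m\ge\lceil n/k\rceil$, but a matching lower bound would have to account for seats of two different sizes.

## A Deferred Proofs

### Proof of Lemma 5

Every iteration that does not leave the loop decreases $|R|$, so there are at most $n-m+1\le n$ iterations. The groups of the seats are disjoint and have at most $b$ members each. They therefore extend to a balanced matching $\omega$ for the returned slate.

A *phase* begins with each iteration in which line 2 lowers $\theta$. Let $\theta_1>\dots>\theta_p$ be the values of $\theta$ in the phases. A seat changes only during the phase in which it was added. If this is phase $i$, its members have utility at least $\theta_i$ for its statement.

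Suppose that $(C,\beta,\vartheta)$ is a violation for $\omega$.

**Step 1: the process ends in line 5, and $p\le L$.** Assume first that $\vartheta>\theta_p$, and let $i$ be the first phase with $\theta_i<\vartheta$. When this phase begins, every seated agent has utility at least $\vartheta$ for their seat, and they keep that seat to the end. Hence $C\subseteq R$ at that moment. But $\mathrm{Search}(R)$ has just returned $v=\theta_i<\vartheta$, which contradicts (1).

Thus $\vartheta\le\theta_p$, and no member of $C$ is seated at the end. The final set $R$ therefore has at least $m$ agents, so the process left the loop in line 5.

The numbers $\theta_1,\dots,\theta_p$ are distinct utility values. For $i\in C$, the value $u_i(\omega(i))$ is smaller than all of them. Hence $p\le L$.

**Step 2: the ladder.** Call an iteration an *opening* if it adds a seat in line 4 or leaves the loop in line 5. There are exactly $k+1$ openings, and the $j$th creates seat $j$ for $j\le k$. Every phase begins with an opening, because all seats are locked at that moment.

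Let $y_j$ be the size of $R$ at the start of the *last* opening in the phase that contains opening $j$, and set $s_j:=g(y_j)$. Since $|R|$ decreases and $g$ is nonincreasing, the sequence $(s_j)$ is nondecreasing. It takes at most $p\le L$ values.

Consider the last opening $j'$ of some phase. Line 3 did not apply in this iteration, so every existing seat $i$ of the phase has at least $g(y_{j'})=s_i$ members. If seat $j'$ is created, it has $s_{j'}$ members. Seats never shrink, so applying this observation to the earlier phases shows that, at opening $j'$, every seat $i<j'$ has at least $s_i$ members. For every opening $j$ in the phase of $j'$, we conclude that
$$
m\ \le\ y_j\ \le\ n-\sum_{i<j'}s_i\ =\ x_{j'}\ \le\ x_j .
$$
For $j=k+1$, this shows that $(s_j)$ is a ladder. For every $j$, it gives $g(x_j)\le g(y_j)=s_j$. ∎

### Proof of Lemma 6

If $s\ge t$, take $q=1$, for which the left-hand side is zero. So let $s<t$. Since $H(x,s)<1$, we also have $t<x$. Write
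$$
h(i):=\binom ti\binom{x-t}{m-i}\Big/\binom xm,\qquad\text{so that}\qquad H(x,s)=\sum_{i>s}h(i).
$$
We choose
$$
q:=\frac{m-s}{x-t+1}>0 .
$$

We first claim that $q<\frac{s+1}{t+1}$, and in particular $q<1$. Otherwise, $(m-i)(t+1)\ge(i+1)(x-t+1)$ for every $i\le s$. Subtracting $(i+1)(m-i)$ from both sides gives
$$
(m-i)(t-i)\ \ge\ (i+1)(x-t-m+i+1).
$$
Whenever $h(i)>0$, the ratio of these two sides is $h(i+1)/h(i)$. Hence $h(0)\le\dots\le h(s+1)$, and
$$
1-H(x,s)\ \le\ (s+1)\,h(s+1)\ \le\ m\,H(x,s).
$$
This contradicts the assumption on $H(x,s)$ and proves the claim.

Now let $X\sim\mathrm{Bin}(t,q)$ and $Y\sim\mathrm{Bin}(x-t,q)$ be independent. For $Z\sim\mathrm{Bin}(z,q)$ and $0\le i<z$, the ratio $\mathbb P[Z=i+1]/\mathbb P[Z=i]$ is above, equal to, or below $1$ according to whether $q$ is above, equal to, or below $\frac{i+1}{z+1}$. This has two consequences:

- By the claim, $\mathbb P[X=i]$ decreases for $i\ge s$. Hence $\mathbb P[X>s]\le t\,\mathbb P[X=s+1]$.
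- By the choice of $q$, the value $m-s-1$ is a mode of $Y$. Hence $\mathbb P[Y=m-s-1]\ge1/(x-t+1)$.

Conditioned on $X+Y=m$, the variable $X$ has distribution $h$. Therefore,
$$
\begin{aligned}
\mathbb P[X>s]&\le t\,(x-t+1)\ \mathbb P[X=s+1,\ Y=m-s-1]\\
&=t\,(x-t+1)\ h(s+1)\ \mathbb P[X+Y=m]\\
&\le n^2\,H(x,s)\ \mathbb P[\mathrm{Bin}(x,q)\ge m].\qquad\blacksquare
\end{aligned}
$$

### Proof of Theorem 3

**Upper bound.** We may assume that $\eta>0$. Define
$$
g(x):=\min\{s\in\{0,\dots,b\}: H(x,s)<\eta\}.
$$
This is well defined because $H(x,b)=0$, and it is nonincreasing because $H$ is nonincreasing in $x$. The all-zero ladder shows that $\eta\le H(n,0)\le H(x,0)$, so $g(x)\ge1$.

Let $|R|=x\ge m$. Since $H(x,g(x)-1)\ge\eta$, a random $\min(t,x)$-element subset of $R$ contains at least $g(x)$ members of a given $m$-element subset with probability at least $\eta$. If we draw $\lceil n\Phi\rceil$ subsets independently, all of them fail to do so with probability at most $e^{-n}$. There are at most $2^n$ subsets of size $m$, so some outcome works for all of them. Fix such an outcome as $\mathcal F(R)$.

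With this plan, Process 1 makes at most $n\lceil n\Phi\rceil\le2n^2\Phi$ generative queries. If it violated $m$-BJR, Lemma 5 would give a ladder with $H(x_j,s_j)\le H(x_j,g(x_j))<\eta$ for all $j$. This contradicts the definition of $\eta$.

**Lower bound.** Every process needs at least one query to obtain a statement, so the bound is trivial if $\Phi\le m+1$. Assume that $\eta<1/(m+1)$, and fix a ladder attaining $\eta$. Consider a process that makes at most $Q$ generative queries, where $Q\eta\le1/(10n^3)$. If $\eta=0$, this includes every finite $Q$. We show that the process succeeds with probability below $1/2$ on some instance.

*Step 1: a random instance.* Let $V$ be the set of values in the ladder. For $s\in V$, define:

- $x(s):=x_j$ for the last index $j$ with $s_j=s$, so that $H(x(s),s)\le\eta$;
- $\lambda(s):=|\{s'\in V:s'\ge s\}|$, so that smaller values receive higher levels;
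- $\bar s:=s$ if $s<b$, and $\bar s:=m$ if $s=b$.

A statement of *type* $s$ gives utility $\lambda(s)$ to a set of *supporters* and utility $0$ to all other agents. The universe has two kinds of statements.

- *Decoys.* For every $s\in V$ and every set of at most $\bar s$ agents, there is a statement of type $s$ supported by exactly this set.
- *Hidden statements.* For every $s\in V$ with $s<b$, let $q_s$ be given by Lemma 6 for $x(s)$ and $s$, and let $A_s:=\mathbb P[\mathrm{Bin}(x(s),q_s)\ge m]>0$. There are $\lceil2/A_s\rceil\le3/A_s$ hidden statements of type $s$. Every agent supports each of them independently with probability $q_s$.

All utilities lie in $\{0,\dots,|V|\}$, so the instance has depth $L$.

*Step 2: answering queries.* Define the *canonical answer* to $\mathrm{Gen}(S,r)$ as follows. If some $s\in V$ has $\bar s\ge r$, take the smallest such $s$ and return the decoy of type $s$ supported by the first $\min(\bar s,|S|)$ agents of $S$. Otherwise, return a fixed decoy.

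Call $S$ *quiet* if, for every $s$, each hidden statement of type $s$ has at most $s$ supporters in $S$. In that case, every statement of type $s$ has at most $\bar s$ supporters in $S$. Its $r$th largest utility in $S$ is then $0$ unless $\bar s\ge r$, so the canonical answer is optimal. Our oracle gives the canonical answer when $S$ is quiet, and some fixed optimal answer otherwise.

The *reference run* is the run of the process, with the same coins, on the instance that contains only the decoys and always gives canonical answers. It is independent of the supporters of the hidden statements. By Lemma 6 and a union bound, each set that it queries fails to be quiet with probability at most
$$
\sum_{s\in V,\ s<b}\frac3{A_s}\,\mathbb P[\mathrm{Bin}(t,q_s)>s]\ \le\ 3n^3\eta .
$$
Hence, with probability at least $1-3n^3\eta Q\ge0.7$, all these sets are quiet. The actual run then coincides with the reference run, since its discriminative queries concern only decoys.

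*Step 3: the reference slate is not representative.* Let $\tau_1\le\dots\le\tau_k$ be the types of the decoys on the slate of the reference run, and set $\tau_{k+1}:=\infty$. Let $j$ be the first index with $\tau_j>s_j$, and write $s:=s_j$. Only the first $j-1$ statements of the slate can give anyone utility $\lambda(s)$ or more, and $\tau_i\le s_i\le s$ for all $i<j$.

Suppose that $s<b$. These $j-1$ statements have at most $\sum_{i<j}s_i$ supporters in total. So the set $R$ of agents with utility below $\lambda(s)$ for every statement on the slate has size at least $x_j\ge x(s)$. Both $R$ and $s$ are determined by the reference run. Conditioned on this run, each hidden statement of type $s$ independently has at least $m$ supporters in $R$ with probability at least $A_s$. With probability at least $1-e^{-2}$, one of them does. The slate then violates $m$-JR, and hence $m$-BJR.

Suppose instead that $s=b$. In any balanced matching, statement $i<j$ is assigned at most $\tau_i$ of its supporters. This follows from the number of its supporters if $\tau_i<b$, and from balancedness if $\tau_i=b$. So at least $x_j\ge m$ agents have utility below $\lambda(b)$ for their assigned statement. Any $m$ of them support a decoy of type $b$, and thus $m$-BJR is violated.

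If $m=b$, then statement $i$ has at most $\tau_i$ supporters altogether, and the same count shows that $m$-JR is violated. If $L=1$, the case $s=b$ does not occur, because the constant sequence $b$ is not a ladder.

Averaged over the random instance, the process therefore succeeds with probability at most $0.3+e^{-2}<1/2$. The same holds for some fixed instance. ∎

**Unique answers.** For $L=\infty$, the construction can be freed of ties. Give every statement its own bonus in $(0,1)$, added to the utility of its supporters, with all decoy bonuses larger than all hidden ones. Add one further statement with utility $1/2$ for everyone, and treat it as a decoy of type $\infty$.

Now every query has a unique answer. If $S$ is quiet, this answer is a decoy that does not depend on the hidden statements, and we take it as the canonical answer. The probability bound in Step 2 and all of Step 3 apply unchanged.

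### Proof of Corollary 4

We have $H(x,s)=0$ exactly when $s\ge\min(b,t)$. Thus $\eta=0$ exactly when some ladder has all its entries at least $\min(b,t)$. This is the case if and only if $k\min(b,t)\le n-m$. Since $kb=n$, this condition is equivalent to $kt\le n-m$. The claim follows from Theorem 3. ∎

### Proof of Theorem 7

**Part 1.** The cyclic plan uses at most $n$ generative queries per search. The bounds on queries and running time therefore follow from Lemma 5.

Suppose that the output violates $m$-BJR, and take the ladder given by Lemma 5. Then $\sigma_j:=s_j/b$ is a fractional ladder, with $\xi_j=x_j/b$. If $\sigma_j<1$, then $g(x_j)\le s_j<b$. By the definition of $g$, this forces $t<x_j$ and $s_j\ge mt/x_j$. Hence
$$
\sigma_j\xi_j\ \ge\ mt/b^2\ =\ \rho k\,t/n .
$$
It follows that $c\ge t/n$, a contradiction.

**Part 2.** We use Hoeffding's inequality for sampling without replacement [Hoeffding, 1963, Theorems 1 and 4]. If $X$ counts the members of a fixed $t$-element set in a uniformly random $m$-element subset of an $x$-element set, then for all $\varepsilon\ge0$,
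$$
\mathbb P[X\ge mt/x+\varepsilon m]\le e^{-2\varepsilon^2m}.\tag{2}
$$
For $t\le x$ and $s<b$, symmetry gives $H(x,s)=\mathbb P[X>s]$.

Let $t/n<c'<c$. Choose a fractional ladder with $\sigma_j\xi_j\ge\rho kc'$ whenever $\sigma_j<1$, and set $s_j:=\lfloor\sigma_jb\rfloor$. Then $x_j\ge b\xi_j\ge m$, so $(s_j)$ is a ladder.

If $\sigma_j=1$, then $H(x_j,s_j)=0$. If $\sigma_j<1$, then
$$
m\ >\ \sigma_jb\ \ge\ \frac{\rho kc'b}{\xi_j}\ \ge\ \frac{m\,c'n}{x_j}.
$$
In particular, $x_j>c'n>t$. Moreover,
$$
\sigma_jb-\frac{mt}{x_j}\ \ge\ \frac{m\,(c'n-t)}{x_j}\ \ge\ m\Big(c'-\frac tn\Big).
$$
An integer exceeds $s_j$ exactly when it exceeds $\sigma_jb$. So (2) gives $H(x_j,s_j)\le\exp(-2m(c'-t/n)^2)$.

Hence $\Phi\ge\exp(2m(c'-t/n)^2)$. Let $c'\to c$ and apply Theorem 3. ∎

### Proof of Corollary 8

For $L=1$, a fractional ladder is a constant $\sigma\le1-\rho/k$, and $\min_j\sigma\xi_j=k\sigma(1-\sigma)$. If $\rho\le k/2$, the maximizer $\sigma=1/2$ is admissible, so $c=1/(4\rho)$.

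For the second claim, take the constant ladder $s=\lfloor b/2\rfloor$. All $x_j$ are at least $n/2$, so the means $bt/x_j$ are at most $2bt/n$. Inequality (2) with $\varepsilon=1/2-2t/n$ gives $H(x_j,s)\le\exp(-8b(1/4-t/n)^2)$ for all $j$. ∎

### Proof of Theorem 9

We prove the bounds for finite $L$. Since $c(k,L,\rho)$ is constant for $L\ge k+1$, the case $L=\infty$ follows by letting $L\to\infty$. We use the constraint on fractional ladders in the form
$$
\sum_{j=1}^k(1-\sigma_j)\ \ge\ \rho .\tag{3}
$$

**Lower bound on $c$.** Let $\Delta:=\kappa k<k$. Define a nondecreasing step function $\varphi$ by
$$
\varphi(y):=\frac{k-\Delta}{k-i\Delta/L}\qquad\text{for }y\in\Big[\frac{(i-1)\Delta}L,\ \frac{i\Delta}L\Big),\quad i=1,\dots,L,
$$
and $\varphi(y):=1$ for $y\ge\Delta$. The step with $i=L$ also has value $1$, so $\varphi$ takes $L$ values.

Set $\sigma_j:=\varphi(j-1)$. Because $1-\varphi$ is nonincreasing,
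$$
\sum_{j=1}^k(1-\sigma_j)\ \ge\ \int_0^k(1-\varphi(y))\,dy\ \ge\ \sum_{i=1}^L\frac\Delta L\cdot\frac{\Delta-i\Delta/L}k\ =\ \frac{\Delta^2(L-1)}{2Lk}\ =\ \rho .
$$
So $(\sigma_j)$ is a fractional ladder.

If $\sigma_j<1$, then $j-1$ lies in the $i$th interval for some $i$, and $\xi_j\ge k-(j-1)>k-i\Delta/L$. Hence $\sigma_j\xi_j\ge k-\Delta$. This shows that $\rho c\ge1-\kappa$.

**Upper bound on $c$.** Fix a fractional ladder, and let $\gamma:=\frac1k\min_{j:\sigma_j<1}\sigma_j\xi_j$. We must show that $\gamma\le1/(1+\kappa-1/k)$. The right-hand side exceeds $1/2$, so we may assume that $\gamma>1/2$.

Since $\xi_1=k$, we have $\gamma\le\sigma_1\le\sigma_j$ for all $j$, and thus $\xi_j\le k-\gamma(j-1)$. If $\sigma_{k+1}<1$, then $\gamma k\le\xi_{k+1}\le k-\gamma k$, which contradicts $\gamma>1/2$. So $\sigma_{k+1}=1$.

The entries below $1$ therefore form $w$ consecutive blocks of equal values, where $1\le w\le L-1$. Let $a_1,\dots,a_w$ be the lengths of these blocks, let $A_i:=a_1+\dots+a_i$, and let $A:=A_w$. Set $D:=k/\gamma-k+1>0$.

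At the last index $j=A_i$ of block $i$, we have $\gamma k\le\sigma_j\xi_j\le\xi_j$. Therefore,
$$
1-\sigma_j\ \le\ \frac{\xi_j-\gamma k}{\xi_j}\ \le\ \frac{k-\gamma(A_i-1)-\gamma k}{\gamma k}\ =\ \frac{D-A_i}k .
$$
The same bound holds for every entry of block $i$, since they are all equal. By the Cauchy–Schwarz inequality,
$$
\sum_ia_iA_i\ =\ \frac{A^2+\sum_ia_i^2}2\ \ge\ \frac{A^2}2\Big(1+\frac1w\Big)\ \ge\ \frac{A^2L}{2(L-1)} .
$$
Substituting into (3) and maximizing over $A$ gives
$$
\rho k\ \le\ \sum_ia_i(D-A_i)\ \le\ DA-\frac{A^2L}{2(L-1)}\ \le\ \frac{D^2(L-1)}{2L}.
$$
Hence $D\ge\kappa k$, which is equivalent to $1/\gamma\ge1+\kappa-1/k$.

Finally, $0\le\kappa-1/k\le\kappa$ implies that $1/(1+\kappa-1/k)\le1-\kappa+1/k+\kappa^2$. Since $\kappa^2\le4\rho/k$, the asymptotic form follows. ∎
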